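# Spurious Fixed Points near Positive Matrices in Nonnegative Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to the underlying matrix the inexact Riemannian gradient descent methods of Song and Ng can stall. The matrix is $n\times n$, with fixed rank, bounded condition number, and entries between two positive constants. Each entry is observed with probability $p$, where $np/\log n\to\infty$, and all results hold with high probability. For $np\le n^{1/20}$, we construct a rank two example in which both methods, with exact line search, have a spurious fixed point at relative distance of order $p^2n^{3/2}$. In the same range, no matrix of the class has one at a smaller order of distance, provided that the stepsize is capped at $n$. For the quadratic penalty form of the problem, the same order is sharp whenever $np=o(n^{1/4})$. In that form, order $n^{5/4}$ samples are sufficient, and necessary in the worst case, for a ball of constant relative radius to contain no spurious stationary point.

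**AMS subject classifications:** 15A83, 65F55, 90C26

**Key words:** Matrix completion, nonnegative matrices, tangent spaces, spurious fixed points.

## 1 Introduction

Matrix completion asks for a low rank matrix $A$ whose entries are known only on a set $\Omega$. When the data are intensities or counts, a natural model is

$$\text{minimize }\ \tfrac12\|P_\Omega(X-A)\|_F^2\quad\text{subject to}\quad \operatorname{rank}(X)=r,\quad X\ge0, \tag{1.1}$$

where $P_\Omega$ sets the entries outside $\Omega$ to zero.

Without the sign constraint, both convex methods [2] and non-convex methods are well understood in terms of sample size. In particular, $\mathcal O(\mu nr\log n)$ samples suffice for a $\mu$-incoherent matrix [3]. A separate question is how accurate the initial guess must be. At sampling rate $p$, Riemannian gradient descent converges from a Frobenius ball of radius about $\sqrt p\,\sigma_{\min}(A)$, see [4] and the recent [5, Theorem 4.1]. Larger regions have been obtained by penalizing the row norms of the factors [6–8]. Another approach follows a single trajectory from a spectral initialization [9].

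For (1.1), Song and Ng [1] added a projection onto the nonnegative matrices to each Riemannian step. Their Theorems 2.1 and 2.2 give linear convergence from a ball of radius of order $\sqrt p\,\sigma_{\min}(A)$. The proofs use only that the projection does not increase the error. Their experiments, like those in [10], indicate a real benefit. This happens even for positive test matrices, near which the constraint is inactive.

The closest landscape results that we know constrain the factors rather than the matrix. Fattahi and Sojoudi [11] exclude spurious solutions for an $\ell_1$ loss in rank one. Zhang [12] constructs spurious local minima for specially designed sensing operators.

This paper asks how far the ball in [1] could be enlarged before it meets a fixed point other than $A$. We consider matrices of fixed rank and bounded condition number, with entries between two positive constants. Put $d=np$, assume $d/\log n\to\infty$, and measure distances in units of $\sigma_{\min}(A)$. We prove that the following hold with high probability.

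1. For $d\le n^{1/20}$, both algorithms of [1] have a spurious fixed point at distance of order $d^2/\sqrt n=p^2n^{3/2}$ from an explicit rank two matrix (Theorem 4.1). At the sampling level $d\asymp\log^2n$ of [1], the convergence radius can therefore be improved by at most a factor $\mathcal O(\log^3n)$, whatever rate is claimed.
2. In the same range, no matrix of the class has a spurious fixed point within distance $cd^2/\sqrt n$ (Theorem 3.1). Here the stepsize is capped at $n$, which is $d$ times the nominal stepsize $1/p$. The cap is inactive in the example.
3. For the quadratic penalty form of (1.1), there is no spurious stationary point within distance $c\min\{1,d^2/\sqrt n\}$, with no upper restriction on $d$. The example attains this order whenever $d=o(n^{1/4})$ (Theorems 3.1 and 4.1).

As a baseline, we check that without nonnegativity every matrix of the class has a spurious stationary point at distance $\mathcal O(d/\sqrt n)$ when $d\le\sqrt n$. Thus, in the range of items 1 and 2, the projection gains a factor of order $np$ for every matrix of the class, and no more in the worst case.

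The exponent has a simple origin. Suppose that one row of a factor has a large norm $t\gtrsim d$. If the corresponding row of $X$ is nearly nonnegative, its $d$ observed entries typically have positive residuals of size $d/t$. Together they shrink the row with a force of order $d^2/t$. Only columns shared with other large rows can resist, and each supplies a bounded force. A sparse random pattern has few such columns, so equilibrium requires $t\gtrsim d^2$. The example reaches equilibrium with two rows that share two columns.

Section 2 introduces the algorithms and the properties of the sampling set. Section 3 excludes spurious fixed points near $A$. Section 4 constructs the examples, and Section 5 contains concluding remarks.

## 2 The algorithms and the sampling set

### 2.1 Mathematical preliminaries

Let $\mathcal M_r$ be the manifold of $n\times n$ matrices of rank $r$. For $X=UV^T\in\mathcal M_r$, the projection onto the tangent space $T$ at $X$ is

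$$P_TZ=P_UZ+ZP_V-P_UZP_V,$$

where $P_U,P_V$ project onto the column spaces of $U,V$. Thus $P_TZ=0$ if and only if $ZV=0$ and $Z^TU=0$. We write $\pi_r$ for a best approximation of rank at most $r$, $\pi_+$ for the entrywise positive part, and $Z_-=\pi_+(Z)-Z\ge0$. An unmarked norm is the Euclidean or spectral norm.

**Definition 2.1.** The class $\mathcal A(r,K)$ consists of all $A\in\mathcal M_r$ with $K^{-1}\le A_{ij}\le K$ and $\sigma_{\min}(A)\ge n/K$. Here $\sigma_{\min}$ is the least nonzero singular value.

These matrices are incoherent, and $\sigma_{\min}(A)\asymp n$. Throughout, $A$ is deterministic, each entry belongs to $\Omega$ independently with probability $p$, and

$$d=np,\qquad d/\log n\to\infty .$$

"With high probability" means with probability tending to one, and $n$ is always sufficiently large. Positive constants $c,C$ may depend on $r$, $K$ and the fixed penalty weight $\gamma$ introduced below.

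We regard $\Omega$ as a bipartite graph whose vertices are the rows and the columns. The neighborhood of a vertex $x$ is $N(x)$. For a matrix $Z$, the row or column indexed by $x$ is $Z_x$, and its entries are $Z_{xy}$. An unrestricted sum over $y$ runs over the side opposite to $x$.

The SVD gives a factorization

$$A=U_*V_*^T,\qquad U_*^TU_*=V_*^TV_*=n\Sigma, \tag{2.1}$$

where $\Sigma$ is diagonal with entries in $[K^{-1},K]$. The rows $u_i^*,v_j^*$ of the factors have norm at most $K^{3/2}$. We denote them collectively by $w_x^*$, so that $A_{xy}=\langle w_x^*,w_y^*\rangle$.

The next lemma collects standard random graph estimates. Part (iii) is a form of unique neighbor expansion, see [13].

**Lemma 2.1.** *Let $w_x^*\in\mathbb R^r$ be deterministic vectors of bounded norm. The following hold with high probability.*

*(i) Uniformly over vertices $x$, unit vectors $e$, and the functions $\phi(w)=1$, $\langle e,w\rangle^2$, $\langle e,w\rangle_-$,*

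$$\frac1d\sum_{y\in N(x)}\phi(w_y^*)=\frac1n\sum_y\phi(w_y^*)+o(1).$$

*(ii) The indicator matrix of $\Omega$ satisfies $\|\mathbf 1_\Omega-p\mathbf 1\mathbf 1^T\|\le C\sqrt d$.*

*(iii) For every set $S$ of $s$ vertices on one side, the number of edges $xy$ with $x\in S$ and $|N(y)\cap S|\ge2$ is at most*

$$Cs\min\{\log n+(s-1)d^2/n,\ \ 1+(s-1)d^2n^{-4/5}\}.$$

*Proof.* Part (i) follows from Bernstein's inequality and a union bound over the vertices and a net of the unit sphere. In particular, all degrees are at most $2d$.

Part (ii) follows from [14, Theorem 5.2]. That theorem concerns a graph on $n'$ vertices with independent edges of probability at most $d'/n'$, where $d'\ge\log n'$. It states that the centered adjacency matrix has norm $\mathcal O(\sqrt{d'})$ with high probability.

For (iii), reveal the neighborhoods of the vertices of $S$ one at a time. Call an edge repeated if its other endpoint has already been seen. The number to be bounded is at most twice the number of repeated edges.

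While all degrees are at most $2d$, at most $2d(s-1)$ vertices have been seen before any step. So the number of repeated edges is dominated by a binomial variable of mean at most $sb$, where $b=2(s-1)d^2/n$. This variable exceeds $sk$ with probability at most $(\mathrm e b/k)^{sk}$.

The last quantity is at most $n^{-3s}$ for $k=\mathrm e^2b+3\log n$, and also for $k=30$ if $b\le2n^{-1/10}$. If $b>2n^{-1/10}$, the first bound in (iii) implies the second. A union bound over $S$ finishes the proof. □

We need (iii) for weights as well as sets.

**Lemma 2.2.** *Assume (iii). Given weights $q_x\in[0,1]$ with sum $Q$, put*

$$k_x=\sum_{y\in N(x)}\min\Big\{1,\sum_{z\in N(y)\setminus\{x\}}q_z\Big\}.$$

*Then*

$$\sum_xq_xk_x\le CQ\min\{\log n+Qd^2/n,\ \ 1+Qd^2n^{-4/5}\}.$$

*Proof.* Keep $\Omega$ fixed and treat each side separately. Form $S$ by selecting each $x$ independently with probability $q_x$. Since $1-\prod_z(1-q_z)\ge\frac12\min\{1,\sum_zq_z\}$, the expected number of edges counted in (iii) is at least $\frac12\sum_xq_xk_x$. Now use $\mathbb E|S|\le Q$ and $\mathbb E[|S|(|S|-1)]\le Q^2$. □

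### 2.2 The inexact Riemannian gradient descent methods

The two methods of [1] differ only in their last step.

**Algorithm 2.1** (One iteration from $X\in\mathcal M_r$).

1. $R=P_\Omega(X-A)$ and $g=P_TR$.
2. $\alpha=\|g\|_F^2/\|P_\Omega g\|_F^2$.
3. $W=X-\alpha g$.
4. Return $\pi_r(\pi_+(W))$ (InRGD) or $\pi_r(P_T\pi_+(W))$ (InRGD-TS).

Since $\|g\|_F^2=\langle P_\Omega g,R\rangle$, the denominator vanishes only when $g=0$. We then set $\alpha=n$. The *capped* methods use $\min\{\alpha,n\}$ in place of $\alpha$. We call $X$ a *fixed point* if it is a possible output of the iteration started at $X$.

We also consider the penalty form of (1.1),

$$f_\gamma(X)=\tfrac12\|P_\Omega(X-A)\|_F^2+\tfrac{\gamma p}{2}\|X-\pi_+(X)\|_F^2,\qquad X\in\mathcal M_r .$$

The factor $p$ puts the two terms on the same scale. A matrix $X$ is *stationary* for $f_\gamma$ if $P_T(R-\gamma pX_-)=0$. A fixed or stationary point is *spurious* if it differs from $A$.

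**Remark 2.1.** The estimate $\|X_l-A\|_F\le\beta^l\|X_0-A\|_F$ of [1], with a fixed $\beta<1$, already fails at a large multiple of the radius $\sqrt p\,\sigma_{\min}(A)$.

To see this, let $X_0$ be $A$ with its first row multiplied by $1+\rho\sqrt n$, where $0<\rho\le1$. Then $\|X_0-A\|_F\asymp\rho n$ and $\|R\|_F\le C\rho\sqrt{nd}$. Also $\|g\|_F\ge\|P_Ue_1\|\|R\|_F\ge c\rho\|R\|_F$. By Cauchy–Schwarz, $\alpha\|g\|_F^2\le\|R\|_F^2$. Since $X_0$ is nonnegative and has rank $r$,

$$\|X_1-X_0\|_F\le2\alpha\|g\|_F\le C\sqrt p\,n .$$

So the first step is negligible when $\rho\gg\sqrt p$. This does not rule out eventual convergence, which is why we study fixed points.

## 3 A neighborhood without spurious fixed points

In this section, $A\in\mathcal A(r,K)$ is factored as in (2.1), and the conclusions of Lemma 2.1 are assumed.

Let $X\in\mathcal M_r$ satisfy $\|X-A\|_F\le cn$. Put $V=X^TU_*(n\Sigma)^{-1}$. Then $\|V-V_*\|_F\le C\|X-A\|_F/\sqrt n$, so $V$ has full rank. With $U=XV(V^TV)^{-1}$ we have

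$$X=UV^T,\qquad U_*^T(U-U_*)=0 .$$

Denote the rows of $U$ and $V$ by $w_x$, and set

$$\Delta_x=w_x-w_x^*,\qquad a_x=\|\Delta_x\|,\qquad \delta^2=\sum_xa_x^2 .$$

The identity $(U-U_*)V^T=X-A-U_*(V-V_*)^T$ gives $\delta\le C\|X-A\|_F/\sqrt n$. We assume from now on that

$$\delta\le\theta\min\{\sqrt n,d^2\}, \tag{3.1}$$

where the small constant $\theta$ will be chosen last. The constants $c,C$ do not depend on $\theta$. On every edge,

$$R_{xy}=\langle w_y,\Delta_x\rangle+\langle\Delta_y,w_x^*\rangle,\qquad R_{xy}X_{xy}\ge\tfrac12(R_{xy}^2-K^2). \tag{3.2}$$

We first describe fixed points and stationary points in a common way.

**Lemma 3.1.** *Suppose that $X$ is stationary for $f_\gamma$ with $\gamma>0$, or that $d\le n^{1/20}$ and $X$ is a fixed point of a capped method. Then there is $\Lambda\ge0$ such that $P_T(R-\Lambda)=0$, $\langle\Lambda,X\rangle\le0$, and for every vertex $x$,*

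$$\langle\Lambda_x,X_x\rangle\le1,\qquad \delta\|\Lambda_x\|\le C\theta d,\qquad \|(X_x)_-\|^2\le Cnd. \tag{3.3}$$

*Proof.* The equation $P_T(R-\Lambda)=0$ means that

$$\sum_{y\in N(x)}R_{xy}w_y=\sum_y\Lambda_{xy}w_y\qquad\text{for all }x. \tag{3.4}$$

Taking the inner product with $w_x$ and using (3.2), it implies

$$\langle\Lambda_x,X_x\rangle=\langle R_x,X_x\rangle\ge-K^2d. \tag{3.5}$$

For $f_\gamma$, take $\Lambda=\gamma pX_-$. Then $\langle\Lambda_x,X_x\rangle=-\gamma p\|(X_x)_-\|^2$. By (3.5), $\|(X_x)_-\|^2\le Cn$ and $\|\Lambda_x\|\le Cd/\sqrt n$. All assertions follow.

For either method, a fixed point satisfies $P_T\pi_+(W)=X$. Take $\Lambda=W_-/\alpha$. Then $P_T\Lambda=g$, and

$$\pi_+(W)=X+Y,\qquad Y=\alpha(\Lambda-g)\in T^\perp .$$

The matrices $\Lambda$ and $X+Y$ have disjoint supports. Hence $\langle\Lambda,X\rangle=-\|Y\|_F^2/\alpha\le0$.

Every $Z\in T$ is an orthogonal sum $UB_1^T+B_2V^T$ with $\|B_1\|_F^2+\|B_2\|_F^2\le C\|Z\|_F^2/n$. Moreover, $\sum_{y\in N(x)}\|w_y\|^2\le C(d+\delta^2)\le Cd^4$. Therefore $\|P_\Omega P_T\|^2\le Cd^4/n$. Since $\|R\|_F^2\le C(d\delta^2+\delta^4)\le Cd^8$, we obtain

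$$cn/d^4\le\alpha\le n,\qquad \|g\|_F\le Cd^6/\sqrt n .$$

Consider a row $i$. We have $\|P_Ue_i\|\le Cd^2/\sqrt n$, and $Y_i$ is orthogonal to the rows of $(I-P_U)g$. Thus $|\langle g_i,Y_i\rangle|\le Cd^8\|Y_i\|/n$, and

$$\langle\Lambda_i,X_i\rangle=-\frac{\|Y_i\|^2}{\alpha}-\langle g_i,Y_i\rangle\le-\frac{\|Y_i\|^2}{2\alpha}+\frac{Cd^{16}}n .$$

The last term is $o(1)$. This proves the first bound in (3.3), and with (3.5) it gives $\|Y_i\|^2\le C\alpha d$. The third bound follows because $X+Y\ge0$. The second follows from $\|\Lambda_i\|\le\|g\|_F+\|Y_i\|/\alpha\le Cd^6/\sqrt n$. Columns are treated in the same way. □

For the rest of the section we assume that such a $\Lambda$ exists, and record some consequences. By (3.2), (3.3) and (3.5),

$$\sum_{y\in N(x)}R_{xy}X_{xy}\le1,\qquad \sum_{y\in N(x)}R_{xy}^2\le Cd. \tag{3.6}$$

Let $w$ be a convex combination of the vectors $w^*$ on the side of $x$. Since $A\ge0$, we have $\langle w_y,w\rangle\ge-Ca_y$. So (3.3) and (3.4) give

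$$\sum_{y\in N(x)}R_{xy}\langle w_y,w\rangle\ge-C\theta d. \tag{3.7}$$

Subtracting the case $w=w_x^*$ from the first inequality in (3.6) yields

$$\sum_{y\in N(x)}R_{xy}\langle w_y,\Delta_x\rangle\le C\theta d. \tag{3.8}$$

Finally, let $N'$ be $N(x)$ with at most one vertex removed. Suppose that $\ell=\sum_{y\in N'}a_y^2$ is at most a small constant times $d$. By (3.2) and Lemma 2.1(i),

$$\sum_{y\in N'}R_{xy}\langle w_y,\Delta_x\rangle\ge\tfrac12\sum_{y\in N'}\langle w_y,\Delta_x\rangle^2-C\ell\ge cda_x^2-C\ell. \tag{3.9}$$

Given $\varepsilon>0$, call a neighbor $y$ of $x$ *crowded* if

$$\sum_{z\in N(y)\setminus\{x\}}a_z^2>3\varepsilon d .$$

The next lemma says that a large error needs crowded neighbors to support it.

**Lemma 3.2.** *There are constants $t_0\ge1$ and $c_1>0$ such that the following holds for all sufficiently small $\varepsilon$ and $\theta\le\varepsilon$. A vertex $x$ with $t=a_x\ge t_0$ has at least $c_1d\min\{1,d/t\}$ crowded neighbors.*

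*Proof.* Suppose that it has fewer. Put

$$\beta_y=\langle\Delta_x/t,w_y^*\rangle,\qquad \mu_y=tR_{xy}/d .$$

The $\beta_y$ are bounded and have mean square at least $1/K$. By Lemma 2.1(i), there is $c_0>0$ such that at least $2c_0d$ neighbors satisfy $|\beta_y|\ge c_0$. We take $c_1\le c_0/2$, and $t_0$ so large that $\|w_x\|\le2t$.

Let $y$ be an uncrowded neighbor. Apply (3.8) and (3.9) at $y$, with $N'=N(y)\setminus\{x\}$. Since $\langle w_x,\Delta_y\rangle=R_{xy}-t\beta_y$, this gives

$$cda_y^2+R_{xy}^2\le t\beta_yR_{xy}+C\varepsilon d .$$

The same identity shows that $|\beta_y|\le|R_{xy}|/t+2a_y$. Hence

$$a_y^2\le C\big((\beta_y\mu_y)_++\varepsilon\big),\qquad \beta_y^2\le\frac{2R_{xy}^2}{t^2}+C\big((\beta_y\mu_y)_++\varepsilon\big). \tag{3.10}$$

For small $\varepsilon$, it follows that at least $c_0d$ neighbors satisfy $|R_{xy}|\ge c\min\{t,d/t\}$. By (3.6), $\min\{t,d/t\}\le C_1$, where $C_1$ is independent of $t_0$ and $\varepsilon$. Choose $t_0>C_1$. Then

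$$t\ge d/C_1,\qquad |R_{xy}|/t=o(1).$$

We now use the sign information. For every $y$ on the opposite side,

$$t\beta_y=X_{xy}-A_{xy}-\langle w_x,\Delta_y\rangle\ge-(X_{xy})_--K-2ta_y .$$

By (3.1) and (3.3), the mean of $(\beta_y)_-$ is at most $C\sqrt d/t+2\theta\le3\theta$. Lemma 2.1(i) gives

$$\sum_{y\in N(x)}(\beta_y)_-\le4\theta d. \tag{3.11}$$

So at least $c_0d$ uncrowded neighbors have $\beta_y\ge c_0$. By (3.10), these satisfy $\mu_y\ge c$.

Next we bound $\mu_y$ from below at the remaining uncrowded neighbors. Let $\bar w=n^{-1}\sum_yw_y^*$. Then

$$\langle w_x,\bar w\rangle\ge\frac tn\sum_y\beta_y\ge t\Big(\frac1n\sum_y|\beta_y|-6\theta\Big)\ge ct .$$

If $y$ is uncrowded, the sums of $\|w_z\|^2$ and of $R_{yz}^2$ over $z\in N(y)\setminus\{x\}$ are at most $Cd$ and $Cd(a_y^2+\varepsilon)$, respectively. Hence (3.7), applied at $y$ with $w=\bar w$, gives

$$R_{xy}\langle w_x,\bar w\rangle\ge-Cd(a_y+\sqrt\varepsilon).$$

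If $\mu_y<0$, this and (3.10) imply $|\mu_y|\le C\sqrt{(\beta_y)_-|\mu_y|}+C\sqrt\varepsilon$. Therefore every uncrowded neighbor satisfies

$$\mu_y\ge-C\big((\beta_y)_-+\sqrt\varepsilon\big).$$

Combining the two bounds on $\mu_y$ with (3.11) and $K^{-1}\le A_{xy}\le K$, we get, for small $\varepsilon$,

$$\sum_{y\text{ uncrowded}}R_{xy}X_{xy}\ge\frac dt\sum_{y\text{ uncrowded}}\mu_yA_{xy}\ge c_2\frac{d^2}t .$$

Each crowded neighbor contributes at least $-K^2$. If $c_1\le c_2/(2K^2)$, then (3.6) gives $c_2d^2/(2t)\le1$. This contradicts $t\le\theta d^2$ for small $\theta$. □

Fix such an $\varepsilon<1$. We also take it small enough for the last step of the proof of Theorem 3.1, which involves only $r$ and $K$. Constants may now depend on $t_0$ and $\varepsilon$. Define

$$S=\{x:a_x\ge t_0\},\qquad B=\{x:a_x^2\ge\varepsilon\}.$$

Put $q_x=\min\{1,a_x^2/d\}$ on $B$ and $q_x=0$ elsewhere. Let $Q=\sum_xq_x$ and $Q_S=\sum_{x\in S}q_x$.

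**Lemma 3.3.** *If $\theta$ is sufficiently small, then $|B|\le C(dQ_S+1/d)$.*

*Proof.* Put $\psi_x=\min\{a_x^2,t_0^2\}$ and $h_x=\min\{1,\sum_{y\in N(x)\cap S}q_y\}$. Let $\ell_x=\sum_{y\in N(x)}a_y^2$. If $\ell_x\le cd$, then (3.8) and (3.9) give $a_x^2\le C(\theta+\ell_x/d)$. Since $\psi_x\le t_0^2$, in all cases

$$\psi_x\le C\big(\theta+\min\{1,\ell_x/d\}\big)\le C_2\Big(\theta+\frac1d\sum_{y\in N(x)}\psi_y+h_x\Big).$$

Set $\theta_0=0$, $\theta_{k+1}=2C_2(\theta+\theta_k)$, and $\psi^{(k)}=(\psi-\theta_k)_+$. Let $E$ be the centered adjacency matrix of the graph. As $\sum_x\psi_x\le\theta n$,

$$\frac1d\sum_{y\in N(x)}\psi_y\le2\theta_k+\theta+\frac1d|(E\psi^{(k)})_x| .$$

By Lemma 2.1(ii), it follows that

$$\|\psi^{(k+1)}\|\le C\big(d^{-1/2}\|\psi^{(k)}\|+\|h\|\big).$$

We have $\|\psi^{(0)}\|\le t_0\delta\le Cd^2$ and $\|h\|^2\le\sum_xh_x\le2dQ_S$. Five iterations give $\|\psi^{(5)}\|^2\le C(1/d+dQ_S)$. For small $\theta$ we have $\theta_5\le\varepsilon/2$, and then $\psi^{(5)}\ge\varepsilon/2$ on $B$. □

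**Theorem 3.1.** *Fix $r$, $K$ and $\gamma>0$, and let $d/\log n\to\infty$. There is $c>0$ such that, for each $A\in\mathcal A(r,K)$, the following hold with high probability in the ball*

$$\|X-A\|_F\le c\min\{1,p^2n^{3/2}\}\,\sigma_{\min}(A).$$

*(i) The only stationary point of $f_\gamma$ is $A$.*

*(ii) If $d\le n^{1/20}$, the only fixed point of capped InRGD or capped InRGD-TS is $A$.*

*Proof.* For small $c$, every $X$ in the ball satisfies (3.1). Let $X$ be such a stationary or fixed point, with $\Lambda$ given by Lemma 3.1.

Suppose first that $S\ne\emptyset$. Then $dQ_S\ge1$, and Lemma 3.3 gives $Q\le Q_S+t_0^2|B|/d\le CQ_S$.

Choose $x\in S$ with probability $q_x/Q_S$. The expectation of $\max\{d,a_x^2\}$ is at most $\delta^2/Q_S$, and Lemma 2.2 bounds the expectation of $k_x$. By Markov's inequality, some $x\in S$ satisfies, with $t=a_x$,

$$Q\le\frac{C\delta^2}{\max\{d,t^2\}},\qquad k_x\le C\min\{\log n+Qd^2/n,\ 1+Qd^2n^{-4/5}\}.$$

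Put $D=d\min\{1,d/t\}$. By (3.1), $D\ge1/\theta$. We claim that $k_x\le C\theta D$.

- If $d\le n^{1/10}$, then $Qd^2\le Cd^5\le Cn^{1/2}$, so $k_x\le C$.
- If $t\ge d^{3/2}$, then $Qd^2\le C\min\{n/d,d^3\}\le Cn^{3/4}$, so again $k_x\le C$.
- Otherwise $D\ge n^{1/20}$, so $\log n\le\theta D$. Also $Qd^2/n\le C\theta^2d^2/\max\{d,t^2\}\le C\theta D$.

This proves the claim.

Vertices outside $B$ contribute at most $2\varepsilon d$ to the sum that defines crowding. Hence every crowded neighbor $y$ of $x$ has $\sum_{z\in N(y)\setminus\{x\}}q_z>\varepsilon$. There are thus at most $k_x/\varepsilon\le C\theta D$ crowded neighbors. For small $\theta$, this contradicts Lemma 3.2.

Therefore $S=\emptyset$, and Lemma 3.3 shows that $B=\emptyset$. As $\varepsilon$ is small, all entries of $X$ are positive. Since $\Lambda\ge0$ and $\langle\Lambda,X\rangle\le0$, we obtain $\Lambda=0$ and $P_TR=0$.

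Write $X-A=Z_1+Z_2$, where

$$Z_1=(U-U_*)V_*^T+U_*(V-V_*)^T,\qquad Z_2=(U-U_*)(V-V_*)^T .$$

Since $Z_1+2Z_2\in T$, we have $\langle P_\Omega(Z_1+Z_2),Z_1+2Z_2\rangle=0$. Thus $\|P_\Omega Z_1\|_F\le3\|P_\Omega Z_2\|_F$.

Expand $\|P_\Omega Z_1\|_F^2$, using Lemma 2.1(i) for the two squares and Lemma 2.1(ii) for the cross term. The two summands of $Z_1$ are orthogonal, so

$$\|P_\Omega Z_1\|_F^2=p\|Z_1\|_F^2+o(d)\delta^2\ge\frac{d\delta^2}{2K}.$$

On the other hand, $\|P_\Omega Z_2\|_F^2\le\sum_{(i,j)\in\Omega}a_i^2a_j^2\le2\varepsilon d\delta^2$. For $\varepsilon<1/(36K)$ this forces $\delta=0$, that is, $X=A$. □

## 4 Examples

### 4.1 Reduction to a few rows

We use Brouwer's theorem in the following familiar form [15]. If $F$ is continuous on a product $\mathcal K$ of compact convex sets, then $z\mapsto\operatorname{Proj}_{\mathcal K}(z-F(z))$ has a fixed point.

Suppose that one factor is a ball or an interval. The corresponding component of $F$ *points outward* at a boundary point if it has positive inner product with the outer normal. The fixed point cannot be such a boundary point. If it lies in the interior of that factor, the component of $F$ vanishes.

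Let $d\le\sqrt n$. Let $A=U_*V_*^T$ be any factorization with bounded rows such that $\Sigma=U_*^TU_*/n$ and $V_*^TV_*/n$ have eigenvalues at least $c$. Assume Lemma 2.1 for this factorization.

Let $H$ be a set of at most two rows, and let $J$ be the set of their neighbors. The remaining rows will be $u_i=u_i^*+\Delta_i$, where $\Delta$ belongs to the ball

$$\mathcal D_M=\Big\{(\Delta_i)_{i\notin H}:\ \sum_iu_i^*\Delta_i^T=0,\ \ \sum_i\|\Delta_i\|^2\le M^2\Big\}.$$

Define

$$G_j=\sum_{i\in N(j)\setminus H}u_iu_i^T,\qquad \hat v_j=G_j^{-1}\sum_{i\in N(j)\setminus H}A_{ij}u_i .$$

Given also vectors $v_j$, put $\Gamma_i=\sum_{j\in N(i)}R_{ij}v_j$ for $i\notin H$.

**Lemma 4.1.** *(i) For fixed $M$, uniformly on $\mathcal D_M$,*

$$G_j=d(\Sigma+o(1)),\qquad \sum_j\|\hat v_j-v_j^*\|^2=\mathcal O(1/d).$$

*(ii) For every $L$ there is $M$ with the following property. Suppose that $\|v_j-v_j^*\|\le L$ on $J$ and $\sum_{j\notin J}\|v_j-v_j^*\|^2\le1$. Then $\langle\Gamma,\Delta\rangle>0$ whenever $\|\Delta\|_F=M$. Moreover, $\Gamma=0$ implies $\max_i\|\Delta_i\|=o(1)$.*

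*(iii) Let $\Lambda$ be supported on the rows in $H$. Suppose that $(R-\Lambda)^TU=0$, that the rows of $(R-\Lambda)V$ in $H$ vanish, and that $\Gamma$ is orthogonal to $\mathcal D_M$. Then $\Gamma=0$, and so $P_T(R-\Lambda)=0$.*

*Proof.* The estimate for $G_j$ follows from Lemma 2.1(i). Next,

$$\hat v_j-v_j^*=-G_j^{-1}\Big(\sum_{i\in N(j)\setminus H}u_i\Delta_i^T\Big)v_j^* .$$

The array $(u_i\Delta_i^T)_i$ has Euclidean norm $\mathcal O(1)$, and its sum is $\sum_i\Delta_i\Delta_i^T=\mathcal O(1)$. By Lemma 2.1(ii), the squared norms of the matrices in parentheses sum to $\mathcal O(d+np^2)=\mathcal O(d)$. This proves (i).

For (ii), write

$$\Gamma_i=\Big(\sum_{j\in N(i)}v_jv_j^T\Big)\Delta_i+\sum_{j\in N(i)}\langle u_i^*,v_j-v_j^*\rangle v_j .$$

By Lemma 2.1(iii) with $s=2$, each row outside $H$ has $o(d)$ neighbors in $J$. Hence the matrix in parentheses has eigenvalues at least $cd$, and the second term is $o(d)$ for each $i$. This proves the last assertion of (ii).

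Let $a=(\|v_j-v_j^*\|)_j$. By Lemma 2.1(ii), the array of second terms has norm at most

$$C_L\big(\sqrt d\,\|a\|+p\sqrt n\,\|a\|_1\big)\le C_L'\big(d+p\sqrt n(d+\sqrt n)\big)\le3C_L'd .$$

Thus $\langle\Gamma,\Delta\rangle\ge cdM^2-3C_L'dM$, which is positive for large $M$.

In (iii), orthogonality means that $\Gamma_i=Z^Tu_i^*$ for some $r\times r$ matrix $Z$. The identity $U^T(R-\Lambda)V=0$ then reads $\big(\sum_{i\notin H}u_i^*u_i^{*T}\big)Z=0$. Hence $Z=0$. □

### 4.2 A rank two example

For even $n$, let

$$A^\circ=\begin{pmatrix}11&20\\11&2\end{pmatrix}\otimes\mathbf 1_{n/2}\mathbf 1_{n/2}^T\in\mathcal A(2,20).$$

**Theorem 4.1.** *Let $A=A^\circ$ and $d/\log n\to\infty$. In each of the following cases, with high probability, there is $X\in\mathcal M_2$ with the stated property and with*

$$c\,p^2n^{3/2}\sigma_{\min}(A)\le\|X-A\|_F\le C\,p^2n^{3/2}\sigma_{\min}(A).$$

*(i) If $\gamma>0$ is fixed and $d=o(n^{1/4})$, then $X$ is stationary for $f_\gamma$.*

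*(ii) If $d\le n^{1/20}$, then one iteration of InRGD or InRGD-TS maps $X$ to itself. The exact line search at $X$ gives $\alpha=(1+o(1))/(2p)$, so this holds with or without the cap.*

*Proof.* Take $v_j^*=(1,0)$ for the first half of the columns (type 1) and $v_j^*=(0,1)$ for the second half (type 2). The vectors $u_i^*$ are $(11,20)$ and $(11,2)$. Then

$$\Sigma=\begin{pmatrix}121&121\\121&202\end{pmatrix},\qquad \Sigma^{-1}\begin{pmatrix}0\\1\end{pmatrix}=\frac1{81}\begin{pmatrix}-1\\1\end{pmatrix}. \tag{4.1}$$

*Step 1: Two rows.* Count the 4-cycles in $\Omega$ that contain one row and one column of each type. Their expected number is $d^4/16$. A nonempty subgraph of a 4-cycle with $v$ vertices and $e$ edges has $n^vp^e\ge d$. So the variance of the count is $\mathcal O(1/d)$ times the squared mean.

The expected number of these cycles whose rows have a third common neighbor is $\mathcal O(d^4\cdot np^2)=o(d^4)$. With high probability there are therefore two rows, one of each type, with exactly two common neighbors $j_1,j_2$, of types 1 and 2.

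Relabel these rows so that $H=\{1,2\}$, $u_1^*=(11,20)$ and $u_2^*=(11,2)$. Let $J_+$ be the union of $J$ and the columns of type 1. The rest of the proof is deterministic.

*Step 2: The limiting equations.* For $\xi=(\tau_1,\tau_2,\eta)$, define

$$\omega_1=\frac{11\tau_2-11\tau_1-\eta}{\tau_1^2+\tau_2^2},\qquad \omega_2=\frac{2\tau_2-20\tau_1-\eta}{\tau_1^2+\tau_2^2},$$

and

$$F_0(\xi)=\begin{pmatrix}1-\omega_1-\omega_2\\ 20+11\omega_1+20\omega_2+\tau_1\|\omega\|^2\\ 2-11\omega_1-2\omega_2+\tau_2\|\omega\|^2\end{pmatrix}.$$

At $\xi_*=(5,45,190)/41$ we have $\omega=(5,-4)$ and $F_0(\xi_*)=0$.

The Jacobian $DF_0(\xi_*)$ is nonsingular. Indeed, for a vector $\dot\xi$ in its kernel, the three equations give successively

$$\dot\omega=(s,-s),\qquad \dot\tau_1=\frac{279s}{1681},\qquad \dot\tau_2=-\frac{441s}{1681}.$$

Differentiating the identity $(\tau_1^2+\tau_2^2)(\omega_1-\omega_2)=9(\tau_1+\tau_2)$ now gives $-4000s=-1458s$. Hence $s=0$ and $\dot\xi=0$.

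Fix a small closed ball $\mathcal B$ about $\xi_*$ on whose boundary $DF_0(\xi_*)^{-1}F_0$ points outward. We also require that $\tau_1,\tau_2,\eta>0$ on $\mathcal B$ and that

$$\tfrac15\le\tau_1(1+\omega_1+\omega_2)\le\tfrac13\qquad\text{on }\mathcal B. \tag{4.2}$$

This is possible because the value at $\xi_*$ is $10/41$.

*Step 3: The unknowns.* Put

$$\varepsilon_n=(d^4/n+1/d)^{1/4},\qquad \zeta=\varepsilon_n^{-1}\big(n^{-1/2}+d^{5/2}/n\big).$$

Then $\varepsilon_n\to0$. Each of $d^4/n$, $1/d$ and $d^{3/2}/\sqrt n$ is at most $\varepsilon_n^4$, and so $\zeta d^{3/2}\le2\varepsilon_n^3$.

Take $M$ from Lemma 4.1(ii) with $L=2$. The unknowns are

$$\xi\in\mathcal B,\qquad b_1\in[-\varepsilon_n,\varepsilon_n],\qquad \Delta\in\mathcal D_M,\qquad \Lambda\in\mathcal L .$$

Here $\mathcal L$ is the set of nonnegative matrices supported on $H\times J_+$ such that

$$\|\Lambda_1\|_1\le1,\qquad \|\Lambda_2\|_1\le\varepsilon_n,\qquad \|\Lambda\|_F\le\zeta,$$

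where $\Lambda_1,\Lambda_2$ are the first two rows. In case (ii) there is one more unknown, $\alpha\in[1/(4p),1/p]$. The estimates in Steps 4 and 5 are uniform in all the unknowns.

Set $b_2=\eta/\tau_2$ and

$$u_k=(b_k,t_k),\qquad t_k=\frac{81d^2}{2\tau_k},\qquad k=1,2 .$$

This defines $U$. Define $V$ by the linear equations $(R-\Lambda)^TU=0$, where $X=UV^T$ and $R=P_\Omega(X-A)$. Equivalently, $v_j$ minimizes

$$(v-\tilde v_j)^TG_j(v-\tilde v_j)+\sum_{k\in H\cap N(j)}(\langle u_k,v\rangle-A_{kj})^2, \tag{4.3}$$

where $\tilde v_j=\hat v_j+G_j^{-1}\sum_{k\in H}\Lambda_{kj}u_k$. Since $d^2\zeta^2=o(1/d)$, Lemma 4.1(i) gives

$$\sum_j\|\tilde v_j-v_j^*\|^2=\mathcal O(1/d). \tag{4.4}$$

*Step 4: The columns.* Write $v_j=(y_j,s_j)$. If $j\notin J$, then $v_j=\tilde v_j$.

Suppose that $j$ is adjacent to exactly one row $k\in H$. Let $\chi_j$ be $0$ for type 1 and $1$ for type 2. By (4.1) and (4.3),

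$$R_{kj}=\frac{\langle u_k,\tilde v_j\rangle-A_{kj}}{1+u_k^TG_j^{-1}u_k}=\frac{2\tau_k}d(\chi_j+o(1)),\qquad v_j=\tilde v_j-R_{kj}G_j^{-1}u_k=(1,0)+o(1). \tag{4.5}$$

Now let $j=j_l$ be a common neighbor. Comparison with $v=0$ in (4.3) gives $v_j=\mathcal O(1)$ and $R_{kj}=\mathcal O(\sqrt d)$. Hence $s_j=o(1)$.

The first coordinate of the normal equation for (4.3) then gives $y_j=1+o(1)$. The second gives $t_1R_{1j}+t_2R_{2j}=\mathcal O(d)$, that is,

$$\tau_2R_{1j}+\tau_1R_{2j}=o(1).$$

Since $\tau_1t_1=\tau_2t_2$, we also have

$$\tau_2X_{2j}-\tau_1X_{1j}=(\eta-\tau_1b_1)y_j=\eta+o(1).$$

Solving these two equations yields

$$R_{1j_l}=\tau_1\omega_l+o(1),\qquad R_{2j_l}=-\tau_2\omega_l+o(1). \tag{4.6}$$

Thus $v_j=(1,0)+o(1)$ on $J_+$ and $v_j=(0,1)+o(1)$ elsewhere. In particular, Lemma 4.1(ii) applies, and both factors have least singular value at least $c\sqrt n$. Every $j\in J$ has a bounded entry $X_{kj}$ with $k\in H$, so $s_j=\mathcal O(d^{-2})$ on $J$. Together with (4.4), this gives

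$$\sum_{j\in J_+}s_j^2=\mathcal O(1/d),\qquad \sum_{j\in J_+}(X_{kj}-b_k)^2=\mathcal O(d^3)\quad(k\in H). \tag{4.7}$$

For $k\in H$, define

$$\Phi_k=\sum_j(R_{kj}-\Lambda_{kj})y_j,\qquad \Psi_k=\sum_j(R_{kj}-\Lambda_{kj})X_{kj}.$$

These are the inner products of row $k$ of $(R-\Lambda)V$ with the independent vectors $(1,0)$ and $u_k$. By (4.7),

$$|\langle\Lambda_k,X_k\rangle|\le|b_k|\|\Lambda_k\|_1+C\zeta d^{3/2}=o(1).$$

Each row has $(\frac12+o(1))d$ neighbors of type 2. So (4.5) and (4.6) give

$$\Big(\frac{\Phi_2}{\tau_2},\frac{\Psi_1}{\tau_1},\frac{\Psi_2}{\tau_2}\Big)^T=F_0(\xi)+o(1),\qquad \Phi_1=\tau_1(1+\omega_1+\omega_2)-\|\Lambda_1\|_1+o(1). \tag{4.8}$$

*Step 5: The negative part.* In case (i), put $W=X$ and $\nu=\gamma p$. In case (ii), put $W=X-\alpha P_T\Lambda$ and $\nu=1/\alpha$. In both cases $\nu\asymp p$, and our goal is to arrange that $\Lambda=\nu W_-$.

We claim that, for $k\in H$, the entries $W_{kj}$ are positive outside $J_+$, and

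$$W_{kj}=\bar b_k+h_{kj}\quad(j\in J_+),\qquad \bar b_k=b_k+\mathcal O(1/d),\qquad \|h_k\|^2=\mathcal O(d^3). \tag{4.9}$$

In case (i), this follows from Step 4. In case (ii), write $P_T\Lambda=\Lambda P_V+Z$ with $Z=P_U\Lambda(I-P_V)$. Since $V^TV=\frac n2(I+o(1))$,

$$(\Lambda P_V)_{kj}=\langle z_k,v_j\rangle,\qquad z_k=\frac2n\|\Lambda_k\|_1\big((1,0)+o(1)\big). \tag{4.10}$$

Subtracting $\alpha\Lambda P_V$ therefore changes $u_k$ by $\mathcal O(1/d)$. Moreover,

$$\|Z\|_F\le\frac{Cd^2\zeta}{\sqrt n}\le\frac{Cd^{9/4}}n,\qquad \alpha\|Z\|_F\le Cd^{5/4}. \tag{4.11}$$

This proves the claim, because $X_{kj}\ge cd^2$ outside $J_+$. For $i\notin H$ we have $\|P_Ue_i\|\le C/\sqrt n$, so (4.11) also gives

$$W_{ij}=X_{ij}+o(1)\qquad(i\notin H). \tag{4.12}$$

Let $\lambda_k=\nu(W_k)_-$ for $k\in H$. By (4.9),

$$\|\lambda_k\|_1\le\frac{\nu\|h_k\|^2}{\bar b_k}\le\frac{C\varepsilon_n^4}{\bar b_k}\quad\text{if }\bar b_k>0,\qquad \|\lambda_k\|_1\ge\nu\Big(\frac n2(\bar b_k)_--\sqrt n\,\|h_k\|\Big). \tag{4.13}$$

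The second inequality implies

$$\|\lambda_k\|\le\nu\big(\sqrt n\,(\bar b_k)_-+\|h_k\|\big)\le\frac{2\|\lambda_k\|_1}{\sqrt n}+\frac{Cd^{5/2}}n .$$

Let $\Lambda'$ have first row $\lambda_1/\max\{1,\|\lambda_1\|_1\}$, second row $\lambda_2$, and all other rows zero. Since $\bar b_2\ge c$, these estimates give $\|\Lambda_2'\|_1=\mathcal O(\varepsilon_n^4)$ and $\|\Lambda'\|_F=\mathcal O(\varepsilon_n\zeta)$. Hence $\Lambda'\in\mathcal L$.

*Step 6: An exact solution.* Apply Brouwer's theorem with the following continuous components.

| Unknown | Component of $F$ |
|---|---|
| $\Lambda$ | $\Lambda-\Lambda'$ |
| $\xi$ | $DF_0(\xi_*)^{-1}(\Phi_2/\tau_2,\Psi_1/\tau_1,\Psi_2/\tau_2)^T$ |
| $\Delta$ | the projection of $\Gamma$ onto the span of $\mathcal D_M$ |
| $b_1$ | $\Phi_1$ |
| $\alpha$, in case (ii) | $\alpha\lVert P_\Omega P_T\Lambda\rVert_F^2-\lVert P_T\Lambda\rVert_F^2$ |

At the resulting point, $\Lambda=\Lambda'$ because $\Lambda'\in\mathcal L$. The components for $\xi$ and $\Delta$ vanish, by (4.8) and Lemma 4.1(ii).

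If $b_1=\varepsilon_n$, then (4.13) gives $\|\Lambda_1\|_1=o(1)$, so $\Phi_1>0$ by (4.2) and (4.8). If $b_1=-\varepsilon_n$, then (4.13) gives $\|\lambda_1\|_1\ge cd\varepsilon_n>1$. In that case $\|\Lambda_1\|_1=1$ and $\Phi_1<0$. Both endpoints are excluded, and therefore $\Phi_1=0$.

It follows that $\frac16\le\|\Lambda_1\|_1\le\frac12$. The normalization in $\Lambda'$ is thus inactive, and $\Lambda_1=\lambda_1$.

Lemma 4.1(iii) now gives $\Gamma=0$ and $P_T(R-\Lambda)=0$. By Lemma 4.1(ii), $u_i=u_i^*+o(1)$ outside $H$. These rows of $X$ have entries at least $2-o(1)$, so by (4.12) the same rows of $W$ are positive. We have obtained

$$P_TR=P_T\Lambda,\qquad \Lambda=\nu W_- . \tag{4.14}$$

In case (i), this says that $X$ is stationary for $f_\gamma$.

In case (ii), it remains to identify $\alpha$. The columns of $Z$ lie in the column space of $U$, and $\sum_{i\in N(j)}\|u_i\|^2\le Cd^4$. So (4.11) gives

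$$\|Z\|_F=o(n^{-1/2}),\qquad \|P_\Omega Z\|_F\le\frac{Cd^2}{\sqrt n}\|Z\|_F=o(\sqrt d/n).$$

Put $\lambda=\|\Lambda_1\|_1$. By (4.10), the inclusion $N(1)\subset J_+$, and $\|\Lambda_2\|_1=o(1)$,

$$\|P_T\Lambda\|_F^2=(1+o(1))\Big(\frac{2\lambda}n\Big)^2\frac n2,\qquad \|P_\Omega P_T\Lambda\|_F^2=(1+o(1))\Big(\frac{2\lambda}n\Big)^2d .$$

Their ratio is $(1+o(1))/(2p)$. This excludes both endpoints for $\alpha$, so $\alpha$ equals the ratio.

By (4.14), $g=P_T\Lambda$. Hence $\alpha$ is the exact line search stepsize and $W$ is the matrix in Algorithm 2.1. Furthermore,

$$\pi_+(W)=W+\alpha\Lambda=X+\alpha(\Lambda-P_T\Lambda).$$

The last term belongs to $T^\perp$ and has norm at most $\zeta/p=o(n)$, whereas $\sigma_{\min}(X)\ge cn$. So $X$ is the unique best rank two approximation of $\pi_+(W)$, and $P_T\pi_+(W)=X$. Both methods return $X$.

Finally, $X-A=(U-U_*)V^T+U_*(V-V_*)^T$ has Frobenius norm $\mathcal O(d^2\sqrt n)$. Its first row alone has norm at least $cd^2\sqrt n$. Since $d^2\sqrt n\asymp p^2n^{3/2}\sigma_{\min}(A)$, the theorem follows. □

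### 4.3 Comparison with the unconstrained problem

The following baseline shows that the radius in Theorem 3.1 is due to nonnegativity.

**Proposition 4.1.** *Let $A\in\mathcal A(r,K)$, $d/\log n\to\infty$ and $d\le\sqrt n$. With high probability, $f_0$ has a spurious stationary point $X$ with $\|X-A\|_F\le Cp\sqrt n\,\sigma_{\min}(A)$.*

*Proof.* Use (2.1), with $\Sigma=\operatorname{diag}(s_1,\dots,s_r)$ in decreasing order. The leading unit singular vectors $x,y$ of $A$ can be taken positive, and their entries are of order $n^{-1/2}$. In particular, the first coordinate $b$ of $u_1^*$ is positive and of order one.

For small $c$, the matrix $A-cnxy^T$ is positive and has the positive singular pair $x,y$. By the Perron–Frobenius theorem its norm is $n(s_1-c)$. Thus $s_k\le s_1-c$ for $k\ge2$.

Take $H=\{1\}$, $\Lambda=0$ and $u_1=(d/\tau)e$. Here $e=(-1,z)$, the vector $z\in\mathbb R^{r-1}$ lies in a small fixed ball, and $\tau\in[b/(2s_1),2b/s_1]$. For $\Delta\in\mathcal D_M$, define $V$ by $R^TU=0$.

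Put $h=e^T\Sigma^{-1}e$ and $\kappa=e^T\Sigma e/h=s_1^2+\mathcal O(\|z\|^2)$. The exact formulas in (4.5) give, for $j\in J$,

$$R_{1j}=\frac\tau h\langle e,v_j^*\rangle+o(1),\qquad v_j=v_j^*-\frac{\langle e,v_j^*\rangle}h\Sigma^{-1}e+o(1).$$

So Lemma 4.1(ii) applies with $L$ independent of $M$. By Lemma 2.1(i),

$$\frac h{d\tau}\sum_jR_{1j}v_j=\Sigma e-\kappa\Sigma^{-1}e+o(1),\qquad \frac h{d\tau}\sum_jR_{1j}X_{1j}=\tau\kappa+e^T\Sigma u_1^*+o(1).$$

By the spectral gap, the negative of the last $r-1$ coordinates of the first expression points outward on the boundary of the $z$-ball. The second expression equals $\tau s_1^2-s_1b+\mathcal O(\|z\|)+o(1)$, which points outward at both ends of the $\tau$-interval.

Brouwer's theorem gives a point where these components and the projection of $\Gamma$ vanish. The first row of $RV$ then has zero last coordinates and is orthogonal to $u_1$, so it is zero. By Lemma 4.1(iii), $X$ is stationary. Finally, $\|X-A\|_F\asymp d\sqrt n$. □

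## 5 Conclusions

For well-conditioned matrices of fixed rank with entries between positive constants, and $\log n\ll np\le n^{1/20}$, the worst-case relative distance to a spurious fixed point of the capped methods has order $p^2n^{3/2}$. The example needs no cap. In this range it therefore limits every possible extension of the local convergence theorems of [1]. For the penalty form with a fixed weight, order $n^{5/4}$ samples are sufficient, and necessary in the worst case, to clear a ball of constant relative radius of spurious stationary points.

These results locate fixed points. We have not proved that the iterations converge from every point of the larger ball, or that the constructed fixed point attracts an open set. Matrices with zero entries, growing rank, and the two algorithms at sampling rates above $n^{-19/20}$ also remain to be studied.
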